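# Nonlinear Augmented Lagrangian Duality Without Coercivity: An Exact Formula for the Dual Value

Claude

*Autonomous unpublished manuscript*

In this paper, the optimal value of a nonlinear augmented Lagrangian dual problem is computed without a coercivity assumption, for nonconvex problems with finite optimal value. At a multiplier where the dual function is not identically $-\infty$, its limit as the penalty parameter grows is compared with a horizon value that contains no penalty parameter. We determine exactly the penalty functions, called regular, for which the two agree in every problem. For penalties $\sigma(ru)/r$ with $\sigma$ convex and continuous on an open set, regularity is equivalent to a boundedness property of the conjugate of $\sigma$. This property holds for every separable $\sigma$ in finite dimensions and can fail for a smooth strictly convex $\sigma$ on the plane. For regular penalty functions we obtain the size of the duality gap and a criterion for it to vanish. Under generalized peak at zero and lower semicontinuity assumptions, we also characterize exact penalty representations. Finally, for finitely many inequality constraints, we determine the convex nondecreasing rescaling functions for which a finite dual value and a perturbation function lower semicontinuous at zero always imply a zero gap.

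*Key words:* nonlinear augmented Lagrangian; horizon function; zero duality gap; exact penalty representation; nonlinear rescaling

*MSC subject classification:* 90C26, 90C30, 90C46

## 1. Introduction.

A dual method can recover the optimal value of a problem only when there is no duality gap. For nonconvex problems the classical Lagrangian often leaves a gap, and an augmenting penalty term is added to close it. If this term is a multiple of a suitable function with a peak at zero, the gap vanishes whenever the dual value is finite and the perturbation function is lower semicontinuous at zero (see Balder [3], Dolecki and Kurcyusz [7], Huang and Yang [11], Rockafellar and Wets [15], Rubinov et al. [16]).

This theory was later extended to terms that are nonlinear in the penalty parameter. Burachik and Rubinov [6] and Burachik et al. [5] assumed that the increments of the penalty term are coercive. Nedić and Ozdaglar [12, 13] gave a geometric treatment, which covers terms $\sigma(ru)/r$ under growth conditions on $\sigma$.

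Wang, Yang, and Yang [17] dropped coercivity. Their main theorem [17, Theorem 1] states that the gap is zero if and only if, for each $\varepsilon>0$, some multiplier and penalty parameter satisfy two conditions. One of them, $(B_2^\varepsilon)$, is a local inequality for the perturbation function. The other, $(B_1^\varepsilon)$, concerns level sets of the penalized problem, at levels defined by the dual function itself. The theorem does not give the size of a positive gap, and $(B_1^\varepsilon)$ is removed in [17] only by restoring coercivity.

More recently, Dolgopolik [8] showed that a finite dual value equals the lower limit of the perturbation function at zero, for a large axiomatic class of Lagrangians. His axioms include coercivity of the increments and asymptotic nonnegativity of the penalty near the feasible cone. When the constraint values are unbounded, the log-sigmoid function violates the first axiom and the modified logarithmic barrier violates the second. Peng et al. [14] characterized a zero gap with dual attainment for the sharp Lagrangian, whose increments are also coercive.

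In this paper we compute the dual value in the noncoercive case. Let $\beta$ be the perturbation function, with $\beta(0)$ finite, and let $\rho_\infty$ be the limit of the penalty function $\rho$ as the penalty parameter grows. Let $V_0$ be the set of multipliers at which the dual function is not identically $-\infty$. If $\rho$ is regular in the sense of Definition 2, the dual value is

$$
M_D=\sup_{v\in V_0}\ \sup_{\delta>0}\ \inf_{\|u-u'\|\le\delta}\{\beta(u)+\rho_\infty(u',v)\}.
$$

For each multiplier, regularity is also necessary for the corresponding identity to hold in all problems (Theorem 2). For convex rescaled penalties, we show that regularity is equivalent to a condition on the conjugate function (Theorem 1). The formula therefore holds for all separable penalties of this type on $\mathbb R^m$, with no growth or boundedness assumption on the penalty. With one additional term, it holds for all penalties in Examples 1 and 2 of [17] (Corollary 1).

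For regular penalties, $(B_1^\varepsilon)$ can be replaced by an inequality with no penalty parameter (Theorem 3). Under the peak at zero and semicontinuity assumptions of [17], the same inequality with $\varepsilon=0$ yields a criterion for exact penalty representation (Theorem 5). We also classify the convex nondecreasing rescaling functions for which lower semicontinuity and a finite dual value always give a zero gap (Theorem 4).

The use of recession functions to describe limits of rescaled penalties is due to Ben-Tal and Teboulle [4], Auslender et al. [2], and Auslender [1]. Their convergence results rest on assumptions on the problem, such as compactness of the solution set. Testing a family of penalties against an extremal perturbation function, as we do in Theorem 2, is a familiar device of abstract convexity (cf. [3, 7]). To our knowledge, the criterion of Theorem 1, the resulting noncoercive formula, and the classification in Theorem 4 are new.

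Section 2 introduces the dual problem and regularity. Section 3 identifies regular penalty functions. Section 4 treats the dual value and the zero duality gap property, and Section 5 treats exact penalty representations.

## 2. Nonlinear augmented Lagrangian dual problem and its horizon.

Let $E$ be a real normed space; in [17], $E=\mathbb R^m$. Consider the problem

$$
(P)\qquad \inf_{x\in\mathbb R^n}\varphi(x),
$$

and a function $\tilde f:\mathbb R^n\times E\to\mathbb R\cup\{+\infty\}$ with $\tilde f(\cdot,0)=\varphi$. The perturbation function is $\beta(u)=\inf_x\tilde f(x,u)$. Throughout, $\beta(0)$ is finite.

Every function $\beta:E\to[-\infty,+\infty]$ with $\beta(0)$ finite arises in this way. Indeed, take $n=1$, with $\tilde f(x,u)=x$ if $x\ge\beta(u)$ and $\tilde f(x,u)=+\infty$ otherwise. We use the conventions $(-\infty)+(+\infty)=+\infty$, $\inf\emptyset=+\infty$, and $\sup\emptyset=-\infty$.

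**Definition 1.** Let $V$ be a nonempty set. A function $\rho:E\times V\times(0,\infty)\to\mathbb R\cup\{+\infty\}$ is an *augmenting penalty function* if $\rho(0,v,r)=0$ and $\rho(u,v,\cdot)$ is nondecreasing.

Every function in [17, Definition 1] is of this type once it is extended by $+\infty$ outside its domain. The Lagrangian, the dual function, and the dual value are

$$
l(x,v,r)=\inf_u\{\tilde f(x,u)+\rho(u,v,r)\},
$$

$$
\psi(v,r)=\inf_x l(x,v,r)=\inf_u\{\beta(u)+\rho(u,v,r)\},\qquad M_D=\sup_{v,r}\psi(v,r).
$$

The function $\psi(v,\cdot)$ is nondecreasing, and $M_D\le\beta(0)$. The duality gap is $\beta(0)-M_D$. Put

$$
V_0=\{v\in V\mid \psi(v,r)>-\infty\text{ for some }r>0\}.
$$

We define the *horizon function* of $\rho$ and its lower envelopes by

$$
\rho_\infty(u,v)=\sup_{r>0}\rho(u,v,r),\qquad \rho^\delta(u,v)=\inf_{\|u'-u\|\le\delta}\rho_\infty(u',v).
$$

When $v$ is fixed, we write $\rho_r$, $\rho_\infty$, and $\rho^\delta$ for these functions of $u$. For $A\subseteq E$, let

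$$
\psi_A(v,r)=\inf_A(\beta+\rho_r),\qquad h_A(v)=\sup_{\delta>0}\ \inf_A(\beta+\rho^\delta).
$$

We call $h(v):=h_E(v)$ the *horizon value*. If $\rho_\infty$ is Lipschitz, then simply $h_A(v)=\inf_A(\beta+\rho_\infty)$.

**Definition 2.** The function $\rho$ is *regular at $v$ on $A$* if the following hold.

- $(R_1)$ For all $\bar r,K,\delta>0$ there is $r>0$ such that $\rho_r\ge\min\{\rho_{\bar r}+K,\ \rho^\delta-\delta\}$ on $A$.
- $(R_2)$ For all $r,\varepsilon>0$ there is $\delta>0$ such that $\rho_r\le\rho^\delta+\varepsilon$ on $A$.

We omit "on $A$" when $A=E$, and "at $v$" when the conditions hold for all $v\in V$.

Condition $(R_1)$ requires the increment to become large only at points where the penalty is still far from its limit. Condition $(R_2)$ is a uniform upper semicontinuity property. Neither condition involves the problem $(P)$.

To state the assumptions of [17], fix a closed set $Z\subseteq E$ containing $0$, and let $W_\eta=\{u\mid \operatorname{dist}(u,Z)\le\eta\}$. In [17], $Z$ is the zero set of the variable substitution $\alpha$, and $\alpha(u)\to0$ if and only if $\operatorname{dist}(u,Z)\to0$. The main cases are $Z=\{0\}$ and $Z=\mathbb R^m_-$. The generalized peak at zero condition and the coercivity condition then read as follows.

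- $(A_3)$ For all $v$, $\eta>0$, and $r>\bar r>0$, there is $\omega>0$ with $\rho_r\ge\rho_{\bar r}+\omega$ on $E\setminus W_\eta$.
- $(A_4)$ For all $v$ and $\eta,\bar r,K>0$, there is $r$ with $\rho_r\ge\rho_{\bar r}+K$ on $E\setminus W_\eta$.

These conditions are assumed only where stated.

## 3. Several types of regular penalty functions.

We begin with the coercive case.

**Proposition 1.** *Assume $(A_4)$. Then, for each $\eta>0$, $\rho$ is regular on $E\setminus W_\eta$ and $h_{E\setminus W_\eta}\equiv+\infty$. If also each $\rho(u,v,r)$ tends to $0$ as $\operatorname{dist}(u,Z)\to0$, then $\rho$ is regular and $h(v)=\lim_{\eta\downarrow0}\inf_{W_\eta}\beta$.*

*Proof.* Condition $(A_4)$ gives $(R_1)$ on $E\setminus W_\eta$, and it gives $\rho_\infty=+\infty$ outside $Z$. Hence $\rho^\eta=+\infty$ on $E\setminus W_\eta$, which proves the first assertion.

Under the additional assumption, $\rho_\infty$ is the indicator function of $Z$. This gives $(R_2)$ and the value of $h$. For $(R_1)$, choose $\eta<\delta$ with $\rho_{\bar r}\ge-\delta$ on $W_\eta$. Then $\rho_r\ge\rho^\delta-\delta$ on $W_\eta$ for $r\ge\bar r$, and $(A_4)$ applies outside $W_\eta$. □

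We now consider the main class of examples in [17],

$$
\rho(u,v,r)=\frac1rP(ru,v).\tag{1}
$$

Here, for each $v$, the function $\sigma=P(\cdot,v)$ is finite, convex, and continuous on an open convex set $C\ni0$, equals $+\infty$ outside $C$, and satisfies $\sigma(0)=0$. Fix $v$, and write $\sigma_r,\sigma_\infty,\sigma^\delta$ for $\rho_r,\rho_\infty,\rho^\delta$.

The conjugate $\sigma^*$ on $E^*$ is nonnegative, and

$$
\sigma_r(u)\ge\langle y,u\rangle-\sigma^*(y)/r.\tag{2}
$$

Put

$$
D=\operatorname{dom}\sigma^*,\qquad L_K=\{y\mid\sigma^*(y)\le K\},\qquad Y=\{z\in E^*\mid\langle z,\cdot\rangle\le\sigma_\infty\}.
$$

Each $L_K$ is bounded, because $\sigma$ is bounded above near $0$.

The function $\sigma_\infty$ is the support function of $D$. One inequality follows from (2). For the other, $\sigma^{**}$ equals $\sigma$ on $C$ and equals $+\infty$ outside $\operatorname{cl}C$, so

$$
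\sigma_r(u)\le\frac{\sigma^{**}(2ru)}{2r}\le\sup_{y\in D}\langle y,u\rangle .
$$

In particular, $D\subseteq Y$, and $Y=\operatorname{cl}D$ when $E=\mathbb R^m$. We introduce the following *segment condition*.

- $(S)$ For all $K,R>0$ and $t\in(0,1)$,
$$
\sup\{\sigma^*(ty+(1-t)z)\mid y\in L_K,\ z\in Y,\ \|z\|\le R\}<+\infty .
$$

**Theorem 1.** *A penalty function of the form (1) always satisfies $(R_2)$. It is regular at $v$ if and only if $\sigma=P(\cdot,v)$ satisfies $(S)$.*

*Proof.* By midpoint convexity,

$$
\sigma_r(u)\le\sigma_{2r}(u-u')+\sigma_{2r}(u')\le\sigma_{2r}(u-u')+\sigma_\infty(u').
$$

Since $\sigma_{2r}$ is continuous at $0$, this gives $(R_2)$.

*Necessity.* Fix $K,R,t$. Take $r$ from $(R_1)$ for the parameters $\bar r=1$, $K+1$, and $\delta=t/(1+R)$. Let $y\in L_K$ and $z\in Y$ with $\|z\|\le R$. Then

$$
\sigma+K+1\ge\ell_1:=\langle y,\cdot\rangle+1,\qquad \sigma^\delta-\delta\ge\ell_2:=\langle z,\cdot\rangle-t.
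$$

Thus the convex functions $\sigma_r-\ell_1$ and $\sigma_r-\ell_2$ are never both negative on the convex set $r^{-1}C$. By the theorem of the alternative of Fan et al. [9], some convex combination of them is nonnegative there. That is, for some $s\in[0,1]$,

$$
\sigma_r\ge s\ell_1+(1-s)\ell_2 .
$$

At $u=0$ this gives $s\le(1-s)t\le t$. Taking conjugates, we find that $w=sy+(1-s)z$ satisfies $\sigma^*(w)\le rt$. Since $s\le t$, the point $ty+(1-t)z$ lies on the segment $[w,y]$. Hence $\sigma^*(ty+(1-t)z)\le\max\{K,rt\}$, and $(S)$ holds.

*Sufficiency.* Replacing $\sigma$ by $\sigma_{\bar r}$ divides $\sigma^*$ by $\bar r$ and leaves $\sigma_\infty$ and $(S)$ unchanged. So it is enough to prove $(R_1)$ for $\bar r=1$. Given $K$ and $\delta$, put

$$
\theta=\frac{\delta}{2K},\qquad t=\frac{\theta}{2(1+\theta)},\qquad R=\frac2\theta+\sup_{y\in L_{2K}}\|y\|.
$$

Let $M$ be the supremum in $(S)$ for $(2K,R,t)$, and take $r>\max\{2,\ 2M(1+\theta)/\delta\}$. Suppose that some $u$ satisfies

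$$
c:=\sigma_r(u)<\min\{\sigma(u)+K,\ \sigma^\delta(u)-\delta\}.
$$

Then $ru\in C$, and hence $u,2u\in C$. Choose $y\in\partial\sigma(u)$. The subgradient inequalities at $2u$ and at $0$ give

$$
\sigma^*(y)=\langle y,u\rangle-\sigma(u)\le2(\sigma_2(u)-\sigma(u))<2K,\qquad \langle y,u\rangle\ge\sigma(u)>c-K.\tag{3}
$$

Give $E\times\mathbb R$ the maximum norm. Since $c+\delta<\sigma^\delta(u)$, the ball of radius $\delta$ about $(u,c)$ misses the convex cone $\operatorname{epi}\sigma_\infty$. Separation yields $z\in E^*$ and $\mu\ge0$ with $\|z\|+\mu=1$ such that

$$
\langle z,w\rangle\le\mu\,\sigma_\infty(w)\quad(w\in\operatorname{dom}\sigma_\infty),\qquad \langle z,u\rangle-\mu c\ge\delta.\tag{4}
$$

Let $y'=(z+\theta y)/(\mu+\theta)$. By (3) and (4),

$$
\langle y',u\rangle-c\ge\frac{\delta-\theta K}{\mu+\theta}\ge\frac{\delta}{2(1+\theta)}.\tag{5}
$$

Now put

$$
\theta'=\theta-t(\mu+\theta)\ge\frac\theta2,\qquad z'=\frac{z+\theta'y}{\mu+\theta'} .
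$$

Since $\mu+\theta'=(1-t)(\mu+\theta)$, we have $y'=ty+(1-t)z'$. From (4) and $y\in Y$ we get $z'\in Y$. Moreover, $\|z'\|\le1/\theta'+\|y\|\le R$. Therefore $\sigma^*(y')\le M$. By (2), (5), and the choice of $r$,

$$
c=\sigma_r(u)\ge\langle y',u\rangle-M/r>c.
$$

This contradiction proves $(R_1)$. □

Condition $(S)$ is easy to check in the usual cases.

**Proposition 2.** *Let $\sigma$ be as above.*

*(i) If $\sigma\ge\sigma_\infty-\kappa$ for some constant $\kappa$, then $(S)$ holds.*

*(ii) If $E=\mathbb R^m$ and $D$ is open, then $(S)$ holds.*

*(iii) If $E=\mathbb R^m$ and $Y$ is polyhedral, then $(S)$ holds if and only if $ty+(1-t)z\in D$ for all $y\in D$, $z\in Y$, and $t\in(0,1)$.*

*(iv) If $E=\mathbb R^m$ and $\sigma$ is a sum of functions of the single coordinates, then $(S)$ holds.*

*Proof.* In case (i), $\sigma^*\le\kappa$ on $Y$.

For $E=\mathbb R^m$, the set $G=tL_K+(1-t)\{z\in Y\mid\|z\|\le R\}$ is compact. In case (ii), $G\subseteq D$ and $\sigma^*$ is continuous on $D$.

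In (iii), the stated condition is clearly necessary. If it holds, then $G\subseteq D$. For $y_0\in D$, the polytope

$$
y_0+\tfrac12\big((Y-y_0)\cap[-1,1]^m\big)
$$

lies in $D$. It is a neighborhood of $y_0$ relative to $Y$, because $Y$ is polyhedral. On this polytope, $\sigma^*$ is bounded by its values at the vertices (an argument of Gale et al. [10]). Finitely many such neighborhoods cover $G$, so $(S)$ holds.

In case (iv), $D$ is a product of intervals, and (iii) applies. □

**Proposition 3.** *If $E=\mathbb R^m$, every penalty function of the form (1) is regular on each bounded set.*

*Proof.* Otherwise, for some $v,\bar r,K,\delta$, there are $r_k\to\infty$ and $u_k\to\bar u$ with

$$
\sigma_{r_k}(u_k)<\min\{\sigma_{\bar r}(u_k)+K,\ \sigma^\delta(u_k)-\delta\}.
$$

Since $r_ku_k\in C$, we have $2\bar r\bar u\in\operatorname{cl}C$. Hence $\bar r\bar u\in C$, and $\sigma_{\bar r}(u_k)\to\sigma_{\bar r}(\bar u)<\infty$. Also, $\sigma^\delta(u_k)\le\sigma_\infty(\bar u)$ for large $k$. By (2),

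$$
\sigma_\infty(\bar u)\le\liminf_k\sigma_{r_k}(u_k)\le\min\{\sigma_{\bar r}(\bar u)+K,\ \sigma_\infty(\bar u)-\delta\},
$$

which is impossible. □

Regularity is not confined to penalties that are convex in $u$.

**Example 1.** Let $E$ be the space of symmetric $m\times m$ matrices with the Frobenius norm, and let $V$ be the positive definite matrices. Let $\phi$ be convex on an open interval containing $0$, with $\phi(0)=0$. Put

$$
\rho(u,v,r)=\frac1r\operatorname{tr}\big(v\,\phi(ru)\big),
$$

with value $+\infty$ if the spectrum of $ru$ leaves the interval. We show that $\rho$ is regular.

If $u=\sum_i\lambda_ie_ie_i^T$ is a spectral decomposition, then $\rho_r(u)=\sum_iw_i\phi_r(\lambda_i)$. Here $\phi_r(t)=\phi(rt)/r$, and the weights $w_i=e_i^Tve_i$ lie between the extreme eigenvalues $w_-,w_+>0$ of $v$.

By Proposition 2(iv), the scalar family $\phi_r$ satisfies $(R_1)$. Choose $r\ge\bar r$ for the parameters $K/w_-$ and $\delta'=\delta/(m(1+w_+))$. Suppose that $\rho_r(u)<\rho_{\bar r}(u)+K$. Then each scalar increment is less than $K/w_-$. So there are $\lambda_i'$ with $|\lambda_i'-\lambda_i|\le\delta'$ and $\phi_\infty(\lambda_i')\le\phi_r(\lambda_i)+\delta'$. The matrix $u'=\sum_i\lambda_i'e_ie_i^T$ shows that $\rho^\delta(u)\le\rho_r(u)+\delta$. This proves $(R_1)$.

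For small $\delta_0$, the function $\phi_r$ is Lipschitz on $\operatorname{dom}\phi_\infty+[-\delta_0,\delta_0]$, say with constant $L$. A scalar Lipschitz function acts on matrices with the same constant in the Frobenius norm. Hence $\rho_r(u)\le\rho_\infty(u')+L\|v\|\,\|u-u'\|$ whenever $\|u-u'\|\le\delta_0$. This proves $(R_2)$.

## 4. Optimal dual value and zero duality gap property.

We first relate the dual function to the horizon value.

**Lemma 1.** *Let $A\subseteq E$ and $v\in V$.*

*(i) If $(R_2)$ holds at $v$ on $A$, then $\psi_A(v,r)\le h_A(v)$ for all $r$.*

*(ii) If $(R_1)$ holds at $v$ on $A$ and $v\in V_0$, then $\lim_{r\to\infty}\psi_A(v,r)\ge h_A(v)$.*

*Proof.* Adding $\beta$ to the inequality in $(R_2)$ gives $\psi_A(v,r)\le h_A(v)+\varepsilon$ for every $\varepsilon>0$. For (ii), choose $\bar r$ with $\psi(v,\bar r)>-\infty$. By $(R_1)$,

$$
\lim_{r\to\infty}\psi_A(v,r)\ge\min\Big\{\psi(v,\bar r)+K,\ \inf_A(\beta+\rho^\delta)-\delta\Big\}.
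$$

Let $K\to\infty$ and $\delta\downarrow0$. □

**Theorem 2.** *Let $\rho$ be an augmenting penalty function and let $v\in V$. The identity*

$$
\lim_{r\to\infty}\psi(v,r)=h(v)\tag{6}
$$

*holds for every problem with $v\in V_0$ if and only if $\rho$ is regular at $v$. In particular, if $\rho$ is regular, then in every problem*

$$
M_D=\sup_{v\in V_0}h(v).\tag{7}
$$

*Proof.* Sufficiency follows from Lemma 1, and (7) follows from (6).

For necessity, first fix $r$ and take $\beta=-\rho_r$. Then $\psi(v,r')=0$ for all $r'\ge r$, so $h(v)=0$ by (6). Thus for each $\varepsilon>0$ there is $\delta>0$ with $-\rho_r+\rho^\delta\ge-\varepsilon$. This is $(R_2)$. At $u=0$ it shows that $\rho^\delta(0)\to0$ as $\delta\downarrow0$.

Next fix $\bar r,K,\delta$, and define

$$
\beta(0)=0,\qquad \beta(u)=-\min\{\rho_{\bar r}(u)+K+\delta,\ \rho^\delta(u)\}\quad(u\ne0).\tag{8}
$$

Then $\psi(v,\bar r)\ge-K-\delta$, so $v\in V_0$. For $\delta'\le\delta$ and $u\neq 0$, we have $\beta(u)+\rho^{\delta'}(u)\ge0$. Together with $\rho^{\delta'}(0)\to0$, this gives $h(v)=0$. By (6), there is $r$ with $\beta+\rho_r\ge-\delta$. This is the inequality in $(R_1)$ for $u\ne0$. At $u=0$ that inequality holds because $\rho^\delta(0)\le0$. □

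**Corollary 1.** *Let $\rho$ have the form (1).*

*(i) Identity (6) holds for every problem with $v\in V_0$ if and only if $P(\cdot,v)$ satisfies $(S)$. If $(S)$ fails, there is a problem with $v\in V_0$ and $\lim_{r\to\infty}\psi(v,r)<h(v)=\beta(0)$.*

*(ii) If $E=\mathbb R^m$ and $P(u,v)=\sum_i\Phi_i(u_i,v)$, then (7) holds, with*

$$
\rho_\infty(u,v)=\sum_{u_i<0}a_i(v)u_i+\sum_{u_i>0}b_i(v)u_i,
$$

*where $a_i(v)$ and $b_i(v)$ are the limits, possibly infinite, of $\Phi_i(t,v)/t$ as $t\to-\infty$ and $t\to+\infty$.*

*(iii) If $E=\mathbb R^m$, then, whether or not $(S)$ holds,*

$$
M_D=\sup_{v\in V_0}\min\{h(v),e(v)\},\qquad e(v):=\sup_{r>0}\ \liminf_{\|u\|\to\infty}\{\beta(u)+\rho(u,v,r)\}.
$$

*Proof.* Part (i) follows from Theorems 1 and 2. For its last assertion, use (8) with parameters for which $(R_1)$ fails. Part (ii) follows from (i) and Proposition 2(iv).

Part (iii) is the usual compactness argument for monotone limits (cf. [15, Chapter 7]). Let $v\in V_0$. We have $\psi(v,r)\le e(v)$, and $\psi(v,r)\le h(v)$ by Lemma 1(i). For a ball $B$ about $0$, Proposition 3 and Lemma 1(ii) give

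$$
\lim_{r\to\infty}\psi(v,r)\ge\min\Big\{h(v),\ \sup_r\psi_{E\setminus B}(v,r)\Big\}.
$$

Let the radius of $B$ tend to infinity. □

The next example shows that the term $e(v)$ can matter even when all linear multipliers are available.

**Example 2.** On $\mathbb R^2$, let

$$
\sigma(u)=\sqrt{1+u_1^2+u_2^2+u_2^4}-1,\qquad \rho(u,v,r)=\langle u,v\rangle+\sigma_r(u),\qquad V=\mathbb R^2 .
$$

The function $\sigma$ is smooth and strictly convex, so $\rho$ belongs to [17, Example 1]. Its horizon function is $\sigma_\infty(u)=|u_1|$ if $u_2=0$, and $+\infty$ otherwise.

Take $\beta(u)=-|u_1|-\min\{1,|u_2|\}$. We have $\sigma_r(u)-|u_1|\ge-1/r$, and the left side tends to $-1/r$ as $|u_1|\to\infty$ with $u_2$ fixed. It follows that $\psi(0,r)=-1-1/r$ and that $\psi(v,r)=-\infty$ for $v\ne0$. Thus $V_0=\{0\}$ and $M_D=-1$. On the other hand, $\beta+\sigma^\delta\ge-2\delta$, so $h(0)=0=\beta(0)$. Hence (7) fails.

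We now turn to the zero duality gap property. For $\varepsilon\ge0$, consider the following conditions on $(v,r,\eta)$.

- $(C_1^\varepsilon)$ $\quad h_{E\setminus W_\eta}(v)>\beta(0)-\varepsilon$.
- $(C_2^\varepsilon)$ $\quad\beta(u)+\rho(u,v,r)\ge\beta(0)-\varepsilon$ for all $u\in W_\eta$.

The second condition is $(B_2^\varepsilon)$ of [17]. The first replaces $(B_1^\varepsilon)$, and it involves neither the dual function nor a penalty parameter.

**Theorem 3.** *(i) Suppose that $\rho$ is regular on $E\setminus W_\eta$ for every $\eta>0$. Then the duality gap is zero if and only if, for each $\varepsilon>0$, conditions $(C_1^\varepsilon)$ and $(C_2^\varepsilon)$ hold for some $v\in V_0$ and $r,\eta>0$.*

*(ii) Suppose that $\rho$ is regular. Then the duality gap is zero if and only if, for each $\varepsilon>0$, there are $v\in V_0$ and $\delta>0$ such that*

$$
\beta(u)+\rho_\infty(u',v)\ge\beta(0)-\varepsilon\qquad\text{whenever }\|u-u'\|\le\delta .
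$$

*Proof.* (i) If the gap is zero, choose $(v,r)$ with $\psi(v,r)>\beta(0)-\varepsilon$. For any $\eta$, condition $(C_2^\varepsilon)$ is immediate, and $(C_1^\varepsilon)$ follows from Lemma 1(i).

Conversely, $(C_1^\varepsilon)$ and Lemma 1(ii) give $r'\ge r$ with $\psi_{E\setminus W_\eta}(v,r')>\beta(0)-\varepsilon$. By monotonicity, $(C_2^\varepsilon)$ holds with $r'$ in place of $r$. Hence $\psi(v,r')\ge\beta(0)-\varepsilon$.

(ii) This follows from (7). □

**Remark 1.** Theorem 3 does not use $(A_3)$. Under $(A_4)$, Proposition 1 shows that (i) applies and that $(C_1^\varepsilon)$ holds automatically. This recovers [17, Corollary 1]. Under the additional continuity assumption of Proposition 1, formula (7) reduces, when $M_D>-\infty$, to the lower limit formula of the coercive theory [8, 17].

We apply the formula to nonlinear rescaling. Let $\phi$ be convex and nondecreasing on $I=(-\infty,c)$, where $0<c\le\infty$. Assume that $\phi(0)=0$, that $\phi=+\infty$ outside $I$, and that $\phi$ is not identically zero on $\mathbb R$. Put $\phi_r(t)=\phi(rt)/r$ and

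$$
a=\lim_{t\to-\infty}\frac{\phi(t)}t\in[0,\infty),\qquad b=\lim_{t\to+\infty}\frac{\phi(t)}t\in(0,\infty].
$$

Fix $m\ge1$, and consider the problems

$$
(\hat P)\qquad\inf\{f(x)\mid x\in X,\ g_i(x)\le0,\ i=1,\dots,m\}
$$

with real-valued data and finite optimal value. Here $\beta(u)=\inf\{f(x)\mid x\in X,\ g(x)\le u\}$ is nonincreasing. We take $V=(0,\infty)^m$ and $\rho(u,v,r)=\sum_iv_i\phi_r(u_i)$, so that

$$
l(x,v,r)=f(x)+\sum_iv_i\,\phi_r(g_i(x)),\qquad x\in X.
$$

With $\mathbf 1=(1,\dots,1)$, let $\beta_*=\lim_{\delta\downarrow0}\beta(\delta\mathbf 1)$. This is the value at $0$ of the lower semicontinuous hull of $\beta$. Since $\rho$ is continuous at $u=0$, we always have $M_D\le\beta_*$.

**Theorem 4.** *The following statements are equivalent.*

*(a) $M_D=\beta_*$ for every problem $(\hat P)$ with $M_D>-\infty$.*

*(b) The duality gap is zero for every problem $(\hat P)$ such that $M_D>-\infty$ and $\beta$ is lower semicontinuous at $0$.*

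*(c) Either $a=0$ and $b=\infty$, or there are $q\ge1$ and $\lambda>0$ with $\lambda\ne1$ such that*

$$
\inf_{t\in I}\{\lambda\phi_q(t)-\phi(t)\}>-\infty.\tag{9}
$$

*Proof.* Clearly (a) implies (b).

*(c) implies (a).* Take $\bar v\in V_0$. Then $h(\bar v)$ and $\beta_*$ are finite. By Corollary 1(ii), it suffices to show that $\sup_{V_0}h\ge\beta_*$. If $a=0$ and $b=\infty$, then $\rho_\infty(\cdot,\bar v)$ is the indicator function of $\mathbb R^m_-$, and $h(\bar v)=\beta_*$.

Otherwise, (9) gives a constant $\kappa$ with $\lambda\phi_q\ge\phi-\kappa$ on $\mathbb R$. Rescaling, we obtain

$$
\lambda\phi_{qr}\ge\phi_r-\kappa/r\qquad(r>0).
$$

Consequently $\lambda^k\bar v\in V_0$ for every integer $k\ge0$. Letting $r\to\infty$ at $t=-1$ and $t=1$, we also get $\lambda a\le a$ and $\lambda b\ge b$.

Suppose that $\lambda>1$. Then $a=0$, and hence $b<\infty$, since the other case has been treated. Thus

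$$
h(v)=\inf_u\{\beta(u)+b\langle v,u^+\rangle\}.
$$

Let $s\ge1$ and $\eta>0$. Treating the points with $u\le\eta\mathbf 1$ and the remaining points separately, we find

$$
h(s\bar v)\ge\min\Big\{\beta(\eta\mathbf 1),\ h(\bar v)+(s-1)\,b\,\eta\min_i\bar v_i\Big\}.
$$

Let $s=\lambda^k\to\infty$, and then let $\eta\downarrow0$.

Suppose that $\lambda<1$. Then $b=\infty$, so $\rho_\infty(u',\bar v)$ is finite only for $u'\le0$. For such $u'$, for $\|u-u'\|\le\delta$, and for $s\in(0,1)$,

$$
\beta(u)+\rho_\infty(u',s\bar v)\ge(1-s)\beta(\delta\mathbf 1)+s\{\beta(u)+\rho_\infty(u',\bar v)\}.
$$

Hence $h(s\bar v)\ge(1-s)\beta_*+s\,h(\bar v)$. Let $s=\lambda^k\to0$.

*(b) implies (c).* Suppose that (c) fails. If $b<\infty$, then $I=\mathbb R$, and we put $x_0=1$ and $\gamma=-b-1$. If $b=\infty$, then $a>0$, and we put $x_0=-1$ and $\gamma=0$.

Let $X=I$, $g_1(x)=x$, and $g_i\equiv0$ for $i\ge2$. Since $-\phi\ge0$ on $(-\infty,0]$, we can choose a continuous $f$ on $I$ such that

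$$
f=-\phi\ \text{ outside }[x_0-\tfrac12,x_0+\tfrac12],\qquad f\ge0\ \text{ on }(-\infty,0],\qquad f(x_0)=\gamma .
$$

Then $\beta(0)=0$, and $\beta$ is lower semicontinuous at $0$. Moreover,

$$
\psi(v,r)=\inf_{x\in I}\{f(x)+v_1\phi_r(x)\}.
$$

Since $f+\phi$ is bounded and (9) fails for all $\lambda\ne1$ and $q\ge1$, we have $V_0=\{v\in V\mid v_1=1\}$. Therefore

$$
-\infty<M_D\le f(x_0)+\phi_\infty(x_0).
$$

The right side equals $-1$ in the first case and $-a$ in the second. So the gap is positive, and (b) fails. □

**Remark 2.** The functions $e^t-1$, $-\log(1-t)$, and $t/(1-t)$ have $a=0$ and $b=\infty$. Every $\phi$ that is bounded below, such as $\log((1+e^t)/2)$, satisfies (9) with $\lambda=2$ and $q=1$. For all these functions, (a) holds with no boundedness assumption on the constraints.

Now let $\phi(t)=t$ for $t\le0$. If $\phi(t)=t+t^2/2$ for $t\ge0$, then (9) holds with $\lambda=1/2$ and $q=4$. If instead $\phi(t)=(1+t)\log(1+t)$ for $t\ge0$, then (c) fails. Indeed, $a>0$ excludes $\lambda>1$, and $\phi_q(t)/\phi(t)\to1$ as $t\to\infty$ excludes $\lambda<1$. These two functions have the same horizon function. They differ in the sets $V_0$ that they produce, so the restriction to $V_0$ in (7) cannot be omitted in general.

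## 5. Exact penalty representation.

As in [17], a multiplier $\bar v$ *supports an exact penalty representation* if, for all large $r$,

$$
\psi(\bar v,r)=\beta(0)\qquad\text{and}\qquad\operatorname{argmin}\varphi=\operatorname{argmin}l(\cdot,\bar v,r).
$$

We call a function $p$ on $E$ *$Z$-lower semicontinuous* if $\lim_{\eta\downarrow0}\inf_{W_\eta}p\ge p(0)$. This corresponds to $\alpha$-lower semicontinuity at $0$ in [17].

**Theorem 5.** *Assume $(A_3)$, and let $\rho$ be regular at $\bar v$ on $E\setminus W_\eta$ for every $\eta>0$. Then $\psi(\bar v,r)=\beta(0)$ for all large $r$ if and only if $\bar v\in V_0$ and $(C_1^0)$, $(C_2^0)$ hold at $\bar v$ for some $r,\eta>0$.*

*If also $\tilde f(x,\cdot)$, for each $x$, and $\rho(\cdot,\bar v,r)$, for all large $r$, are $Z$-lower semicontinuous, then the same conditions are necessary and sufficient for $\bar v$ to support an exact penalty representation.*

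*Proof.* Suppose that $\psi(\bar v,\bar r)=\beta(0)$, and let $r>\bar r$ and $\eta>0$. Then $\bar v\in V_0$ and $(C_2^0)$ holds. By $(A_3)$, there is $\omega>0$ with

$$
\beta+\rho_r\ge\beta(0)+\omega\quad\text{on }E\setminus W_\eta.\tag{10}
$$

Lemma 1(i) now gives $(C_1^0)$.

Conversely, $(C_1^0)$ and Lemma 1(ii) give $\psi_{E\setminus W_\eta}(\bar v,r)>\beta(0)$ for all large $r$. Together with $(C_2^0)$ and weak duality, this yields $\psi(\bar v,r)=\beta(0)$ for all large $r$.

For the solution sets we follow [17, Lemma 3]. Let $\psi(\bar v,\bar r)=\beta(0)$, and let $r>\bar r$ be large. Since $\beta(0)\le l(\cdot,\bar v,r)\le\varphi$, every minimizer of $\varphi$ minimizes $l(\cdot,\bar v,r)$. If $l(x,\bar v,r)=\beta(0)$, choose $u_k$ with $\tilde f(x,u_k)+\rho_r(u_k)\to\beta(0)$. By (10), $\operatorname{dist}(u_k,Z)\to0$. The semicontinuity assumptions then give $\varphi(x)\le\beta(0)$. □

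**Remark 3.** Under $(A_4)$, condition $(C_1^0)$ holds automatically, and Theorem 5 gives [17, Corollary 4]. The theorem also applies, with $Z=\{0\}$, to every strictly convex separable $P$ on $\mathbb R^m$, since $(A_3)$ then holds by [17, Example 1]. If all the slopes in Corollary 1(ii) are finite, $(C_1^0)$ is the single inequality

$$
\inf_{\|u\|>\eta}\Big\{\beta(u)+\sum_i\max\{a_i(\bar v)u_i,\ b_i(\bar v)u_i\}\Big\}>\beta(0).
$$

## 6. Conclusions.

For a regular penalty function, the dual value is determined by the perturbation function, the horizon function, and the set $V_0$. For convex rescaled penalties, regularity is exactly the segment condition $(S)$. In finite dimensions, the dual value of this whole class is given by Corollary 1(iii).

Two limitations remain. The necessity of regularity is proved for each fixed multiplier, so the supremum in (7) may still be correct when regularity fails at some multipliers. Also, we give no formula for irregular penalties outside the finite-dimensional class (1), whereas the qualitative criterion of [17, Theorem 1] does not require regularity.
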